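\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Add within rounds, multiply across rounds:\\ the optimal ranking exponent for unreliable raters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform can rank items much more accurately by asking different users different questions, and by adapting the questions to earlier answers. The known optimal designs assume that users never make mistakes. We determine how much of the gain survives when they do. Users arrive in a fixed sequence of rounds, and each user's binary opinion passes independently through a known noisy channel, which may model carelessness, inflation or non-response. We assign each user an explicit \emph{worth} between $0$ and $1$. If $L_j$ is the total worth of round $j$, then the smallest ranking error under Kendall's $\tau$, over all rating scales and all aggregation rules, is $N^{-1+o(1)}$, where $N=\prod_j(1+L_j)$. The $o(1)$ term vanishes as $N\to\infty$, uniformly over the channels, the round sizes and the number of rounds. One formula therefore covers non-adaptive, batched and fully adaptive designs, with any mix of users.
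\end{abstract}

\section{Introduction}

The wording of a question decides how good an item must be to earn a positive rating, so a platform can design its rating scale \cite{garg}. Shan, Sun and Wang \cite{ssw} recently showed that it pays to use many scales at once. Suppose that the $k$ ratings of an item arrive in batches of size $b$, and that each batch can depend on the earlier ones. Their optimal design has ranking error $(b+1)^{-k/b}$ under Kendall's $\tau$. This ranges from $1/(k+1)$ without adaptivity to $2^{-k}$ with full adaptivity.

These designs trust every answer. Real users click the wrong button, skip the question, or rate a bad experience positively to avoid hurting a seller \cite{filippas}. If the first answer in a binary search is wrong, the item goes to the wrong half of the ranking and stays there, so the error does not even tend to zero. Shan, Sun and Wang list three matters that their theory leaves open: noisy scales, differences between users, and the joint design of scales and aggregation. We study the three together, for noise in what users report:

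\begin{quote}
\emph{How accurately can a platform rank items when its users are unreliable, and what does each user and each round of adaptivity contribute?}
\end{quote}

\paragraph{Overview of results.}
We use Kendall's $\tau$ throughout. We assume that users err independently, and that the platform knows their error rates and the schedule of rounds.
\begin{itemize}
\item Each user can be summarized by one number $\eta\in[0,1]$, the user's worth. A perfect user is worth $1$. A user who answers wrongly $1\%$ of the time is worth about $2/3$, and one who does so $10\%$ of the time is worth $1/4$.

\item Our main result (Theorem~\ref{thm:main}) is that the optimal ranking error is
\[
N^{-1+o(1)},\qquad N=\prod_{\text{rounds}}\Big(1+\sum_{\text{users } i \text{ in the round}}\eta_i\Big),
\]
uniformly over all users and schedules as $N\to\infty$. The lower bound holds for all scales and aggregation rules. The upper bound uses 0-1 step functions. For identical users, the noiseless rate $(b+1)^{-k/b}$ becomes $(\eta b+1)^{-(1+o(1))k/b}$.

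\item Noise makes the aggregation rule matter even without adaptivity. If all answers are flipped with a fixed probability in $(0,\frac12)$, ranking by the number of positive ratings has error at least of order $k^{-1/2}$ for every choice of scales (Proposition~\ref{prop:count}). The optimum is $k^{-1+o(1)}$.
\end{itemize}

\section{Related work}

\paragraph{Rating system design.}
Garg and Johari \cite{garg} introduced the design of a single binary scale for ranking. Our model adds reporting noise to that of \cite{ssw}. Banerjee, Kempe and Kleinberg \cite{bkk} optimize noiseless threshold tests for ranking when each item takes one test. Describing each user by a confusion matrix goes back to Dawid and Skene \cite{ds}.

\paragraph{Noisy binary search.}
With identical users who arrive one at a time and flip their answers symmetrically, locating an item is the classical problem of noisy bisection \cite{horstein}. In our notation, Burnashev and Zigangirov \cite{bz} locate it to a prescribed precision $\Delta$ with failure probability at most $1/(\Delta N)$. This gives a mean error of order $N^{-1/2}$. Waeber, Frazier and Henderson \cite{wfh} prove geometric decay of the mean error for probabilistic bisection. At a constant failure probability, the number of queries is governed by Shannon capacity instead \cite{gp}. Our subject is rounds that contain many users of unequal reliability, for which we know of no earlier determination of the exponent. We borrow square-root likelihoods and randomized rounding of thresholds from \cite{bz}, and backtracking in a tree from \cite{frpu}. The way we balance several goals at once is in the spirit of Blackwell approachability \cite{blackwell}.

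\paragraph{Cutoff rate and magnitude.}
For a single user, $\log(1+\eta)$ is the cutoff rate of the user's channel, which is Gallager's $E_0(1)$ \cite{gallager}. Gallager's function is known to limit guessing \cite{arikan}, estimation over a channel \cite{merhav} and communication with feedback and a deadline \cite{sahai}. Our lower bound is an argument of the same kind, and the main work lies in matching it. The identity that makes worth additive is the formula of Leinster and Willerton \cite{lw} for the magnitude of a finite subset of the line.

\section{Problem formulation}\label{s:model}

\paragraph{Items and scales.}
Each item has an unknown quality $\theta$, uniform on $[0,1)$, and is rated by $k$ users. A \emph{rating scale} is a nondecreasing function $\beta:[0,1)\to[0,1]$. A user who is shown the scale $\beta$ forms an opinion $X\in\{0,1\}$ with $\Prob[X=1]=\beta(\theta)$. The 0-1 step function with threshold $\tau$ is $\one[\theta\ge\tau]$.

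\paragraph{Unreliable users.}
The platform sees only a report of the opinion. User $i$ is described by two known distributions $\nu_i^0,\nu_i^1$ on a finite set, and reports a sample from $\nu_i^{X_i}$. Given the qualities and the scales, different users act independently.

\paragraph{Rounds.}
The users are divided in advance into rounds $\mathcal R_1,\dots,\mathcal R_r$. The scales of a round are chosen simultaneously, and may depend on the reports about the same item from earlier rounds. The case $r=1$ is non-adaptive, and the case $r=k$ is fully adaptive.

\paragraph{Platform objective.}
The platform gives each item a score $S$, which may be any function of its reports. For two independent items, the objective under Kendall's $\tau$ is
\[
W:=\E\big[\sgn(\theta-\theta')\sgn(S-S')\big],
\]
as in \cite{ssw}. We call $1-W$ the \emph{ranking error}. We write $W^*$ for the supremum of $W$ over all scales and scores.

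\paragraph{Worth.}
Define
\[
z_i:=\sum_y\sqrt{\nu_i^0(y)\,\nu_i^1(y)},\qquad
\eta_i:=\frac{1-z_i}{1+z_i},\qquad
L_j:=\sum_{i\in\mathcal R_j}\eta_i,\qquad
N:=\prod_{j=1}^r(1+L_j).
\]
Here $z_i$ is the Bhattacharyya coefficient of user $i$. We call $\eta_i$ the worth of user $i$, and $L_j$ the worth of round $j$. All logarithms are natural.

\begin{example}
Three common kinds of users are the following.
\begin{itemize}
\item A careless user reports the wrong opinion with probability $\xi$. Then $z=2\sqrt{\xi(1-\xi)}$.
\item An inflating user reports a negative opinion as positive with probability $\xi$. Then $z=\sqrt\xi$.
\item A silent user is truthful, but skips the question with probability $\xi$. Then $z=\xi$.
\end{itemize}
\end{example}

\paragraph{Counting positive ratings.}
With perfect users and one round, counting attains error $1/(k+1)$ \cite{ssw}. Any fixed amount of carelessness destroys this rate, which is why we optimize the score together with the scales.

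\begin{proposition}[Counting under noise]\label{prop:count}
Suppose there is one round of $k$ careless users with $\xi\in(0,\frac12)$, and the score is the number of positive reports. Then $1-W\ge\frac1{10}\sqrt{\xi/k}$ for all scales.
\end{proposition}

The proof is in Appendix~\ref{a:count}.

\section{Local result: worth adds within a round}\label{s:local}

Consider one round with users $1,\dots,b$ and worth $L$, and put
\[
\kappa:=\frac1{1+L},\qquad \lambda:=\log(1+L).
\]
Give the users step functions with thresholds $\tau_1\le\dots\le\tau_b$. The \emph{position} $x(\theta)\in\{0,\dots,b\}$ of an item is the number of thresholds that are at most $\theta$. At position $x$, the vector $y$ of reports has distribution
\[
P_x:=\nu_1^1\otimes\dots\otimes\nu_x^1\otimes\nu_{x+1}^0\otimes\dots\otimes\nu_b^0 .
\]
If $f(\theta)$ is the likelihood of the earlier reports, then the likelihood after this round is $f_y(\theta):=f(\theta)P_{x(\theta)}(y)$. For a distribution $Q$ on positions, define
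\[
q_Q(y):=\Big(\sum_xQ_x\sqrt{P_x(y)}\Big)^2 .
\]
By Jensen's inequality, $\sum_yq_Q(y)\le1$.

\begin{lemma}[Additivity]\label{lem:add}
Set $\eta_0=\eta_{b+1}=1$ and $Q^*_x:=\kappa(\eta_x+\eta_{x+1})/2$, and write $q_*:=q_{Q^*}$. Then $Q^*$ is a distribution, and
\[
\sum_y\sqrt{q_*P_x}=\kappa\ \text{ for all }x,\qquad \sum_yq_*=\kappa,\qquad \sum_yq_Q\ge\kappa\ \text{ for all }Q.
\]
\end{lemma}

The proof is in Appendix~\ref{a:add}. To interpret the lemma, measure the remaining uncertainty by $(\int\sqrt f)^2$. If the thresholds divide $\int\sqrt f$ in proportions $Q$, this quantity is multiplied by $q_Q(y)$. Hence a round can shrink it by the factor $1+L$ and no more, whichever user receives which threshold.

This is not enough for ranking. A likelihood with two narrow peaks far apart has small uncertainty in this sense, but a large ranking error. The platform must refine its current guess and also suppress distant alternatives. Setting aside a fixed share of the users for the second task would lower the exponent. The next lemma is the key to avoiding this loss: any weighted combination of the two tasks can be advanced at the full rate $\kappa$.

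\begin{lemma}[Refining and checking at once]\label{lem:key}
For every round and all $\alpha_0,\alpha_-,\alpha_+\ge0$ with sum $1$, there is a distribution $Q$ on positions such that
\[
\sum_y q_Q^{\alpha_0}\,\big(P_0^{3/4}P^{1/4}\big)^{\alpha_-}\big(P_b^{3/4}P^{1/4}\big)^{\alpha_+}\le\kappa
\]
for every mixture $P$ of the distributions $\{P_x:Q_x>0\}$. Here $0^0=1$.
\end{lemma}

The three factors track the current guess, the alternatives to its left, and the alternatives to its right. The proof is in Appendix~\ref{a:key}, and uses three kinds of rounds. If the weight on one side exceeds that on the other by enough, all users are asked the same question. If the excess is small, the platform uses $Q^*$. In a narrow range in between, it averages the two choices.

\section{Global result: rounds multiply}\label{s:global}

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that for all users and all schedules of rounds in the model of Section~\ref{s:model},
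\[
\frac{1}{4N\log(5N)}\ \le\ 1-W^*\ \le\ \frac{C_\delta}{N^{1-\delta}} .
\]
The upper bound is achieved by a deterministic design whose scales are 0-1 step functions.
\end{theorem}

The lower bound follows by iterating Lemma~\ref{lem:add} (Appendix~\ref{a:lower}). For the upper bound, we construct a potential function that controls the error and does not depend on the users.

\begin{proposition}[A potential for all users]\label{prop:pot}
Fix $p\in(1,2]$ and $\gamma\in(0,1]$. There are constants $A\ge1$ and $L^\dagger$, and a nonnegative functional $\Psi$ on integrable functions $f\ge0$ on $[0,1)$, all depending only on $p$ and $\gamma$, such that the following hold for every $f$.
\begin{enumerate}
\item[(i)] $\Psi(1)\le A$, and $\min_m\int|t-m|^pf(t)\,dt\le A\Psi(f)$.
\item[(ii)] Every round has thresholds with $\sum_y\Psi(f_y)\le(\kappa+20\gamma)\Psi(f)$.
\item[(iii)] Every round of worth $L\ge L^\dagger$ has thresholds with $\sum_y\Psi(f_y)\le\kappa\Psi(f)$.
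\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{a:pot}, and has four steps. \emph{Step 1: the potential.} The current guess is a node in a tree of intervals. Its potential is a soft maximum of terms for the inside, the left and the right of the node, and of two auxiliary terms. \emph{Step 2: moving in the tree.} We can always move, at almost no cost, to a node where the auxiliary terms are negligible. \emph{Step 3: ordinary rounds.} The soft maximum changes almost like a weighted geometric mean, so Lemma~\ref{lem:key} applies. \emph{Step 4: very large rounds.} Here it suffices to repeat each question many times. Appendix~\ref{a:upper} deduces the upper bound.

\paragraph{The cost of batching.}
For identical users, batches of size $b$ retain the fraction $\log(1+\eta b)/(b\log(1+\eta))$ of the fully adaptive exponent. For $b=4$ this is about $58\%$ with perfect users, and about $78\%$ with users who err $10\%$ of the time. The fraction tends to $1$ as $\eta b\to0$, so unreliable users can be batched almost for free.

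\paragraph{Scheduling users.}
If the platform may divide its users into $r$ rounds, then $N\le(1+\frac1r\sum_i\eta_i)^r$, with equality exactly when all rounds have the same worth. The platform should therefore balance the worth of the rounds, which can be very different from balancing their sizes.

\section{Conclusion and discussion}

The gains from multiple scales and from adaptivity survive reporting noise. At the level of the exponent, a noisy platform behaves like a noiseless one in which user $i$ counts as a fraction $\eta_i$ of a person.

\paragraph{Limitations.}
Theorem~\ref{thm:main} determines the error only up to a factor $N^{o(1)}$, and our constant $C_\delta$ is very large. The design needs to know the channels and the schedule. It also needs sharp thresholds, so that the noise does not depend on how close an item is to a threshold. For the sigmoid scales of finite slope mentioned in \cite{ssw}, our lower bound applies but our upper bound does not.

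\paragraph{Open questions.}
Is the optimal error within a power of $\log N$ of $1/N$? What replaces $N$ for Spearman's $\rho$? Can a platform attain the same exponent while it learns the reliability of its users?

\begin{thebibliography}{99}\small
\bibitem{arikan} E.~Ar{\i}kan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{bkk} S.~Banerjee, D.~Kempe and R.~Kleinberg. Threshold tests as quality signals: optimal strategies, equilibria, and price of anarchy. arXiv:2110.10881, 2021.
\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{bz} M.~V. Burnashev and K.~Sh. Zigangirov. An interval estimation problem for controlled observations. \emph{Problems Inform. Transmission} 10, 1974.
\bibitem{ds} A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics} 28, 1979.
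\bibitem{frpu} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.} 23, 1994.
\bibitem{filippas} A.~Filippas, J.~Horton and J.~Golden. Reputation inflation. \emph{Marketing Science} 41, 2022.
\bibitem{gallager} R.~G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory} 11, 1965.
\bibitem{garg} N.~Garg and R.~Johari. Designing optimal binary rating systems. \emph{AISTATS}, 2019.
\bibitem{gp} L.~Gretta and E.~Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.
\bibitem{horstein} M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory} 9, 1963.
\bibitem{lw} T.~Leinster and S.~Willerton. On the asymptotic magnitude of subsets of Euclidean space. \emph{Geom. Dedicata} 164, 2013.
\bibitem{merhav} N.~Merhav. Exponential error bounds on parameter modulation-estimation for discrete memoryless channels. arXiv:1212.4649, 2012.
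\bibitem{sahai} A.~Sahai. How to beat the sphere-packing bound with feedback. arXiv:cs/0610139, 2006.
\bibitem{ssw} L.~Shan, A.~Sun and J.~Wang. Two is better than one: optimizing binary rating scales for online platforms. arXiv:2611.23626, 2026.
\bibitem{wfh} R.~Waeber, P.~Frazier and S.~Henderson. Bisection search with noisy responses. \emph{SIAM J. Control Optim.} 51, 2013.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:count}}\label{a:count}

Let $p_i(\theta)\in[\xi,1-\xi]$ be the probability that user $i$ reports positively. It is nondecreasing in $\theta$. Let $n(\theta)$ be the count and $\bar n(\theta):=\sum_ip_i(\theta)$ its mean. The count has variance at least $\xi k/2$, so its characteristic function has modulus at most $\exp(-\xi k\sin^2(t/2))\le\exp(-\xi kt^2/\pi^2)$ on $[-\pi,\pi]$. Fourier inversion gives $\max_j\Prob[n(\theta)=j]\le1/\sqrt{\xi k}$.

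Fix $\theta_1<\theta_2$ and start with two items of quality $\theta_1$. Raise the probabilities of the second item from $p_i(\theta_1)$ to $p_i(\theta_2)$, one user at a time. Step $i$ raises the expected sign of the difference of the counts by at most $2(p_i(\theta_2)-p_i(\theta_1))\max_j\Prob[n(\theta_1)=j]$. Hence
\[
\E\sgn\big(n(\theta_2)-n(\theta_1)\big)\le 2\big(\bar n(\theta_2)-\bar n(\theta_1)\big)/\sqrt{\xi k}.
\]
Cover $[0,k]$ by at most $5\sqrt{k/\xi}$ bins of width $\sqrt{\xi k}/4$. The means of two random items lie in the same bin with probability at least $\frac15\sqrt{\xi/k}$. For such a pair the expected sign is at most $\frac12$, which proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:add}}\label{a:add}

The entries of $Q^*$ sum to $\kappa(1+L)=1$. Let $B(x,x'):=\sum_y\sqrt{P_xP_{x'}}$. For $x\le x'$ this equals $\prod_{x<i\le x'}z_i$. One of $B(x,i-1)$ and $B(x,i)$ is $z_i$ times the other, so
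\[
\eta_i\big(B(x,i-1)+B(x,i)\big)=|B(x,i-1)-B(x,i)| .
\]
The function $B(x,\cdot)$ rises to $1$ at $x$ and then falls. Therefore
\[
\sum_y\sqrt{q_*P_x}=\sum_{x'}Q^*_{x'}B(x,x')=\frac\kappa2\Big(B(x,0)+B(x,b)+\sum_{i=1}^b|B(x,i-1)-B(x,i)|\Big)=\kappa .
\]
Averaging over $x\sim Q$ gives $\sum_y\sqrt{q_*q_Q}=\kappa$. Taking $Q=Q^*$ gives the second claim, and the Cauchy--Schwarz inequality then gives the third. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{a:key}

If $L=0$, all $P_x$ coincide and the claim is trivial, so let $L>0$. We have $z_i=\frac{1-\eta_i}{1+\eta_i}\le e^{-2\eta_i}$. Hence
\[
\zeta:=B(0,b)\le e^{-2L}\le\kappa^2 .
\]

\paragraph{Reduction to one side.}
Reversing the order of the users and exchanging $\nu_i^0$ with $\nu_i^1$ exchanges left and right. So we may assume $\alpha_+\ge\alpha_-$. Choose $\alpha\in[0,1]$ with $\alpha_+-\alpha_-=\alpha(1-2\alpha_-)$. The summand in the lemma equals
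\[
\big(P_0^{3/8}P_b^{3/8}P^{1/4}\big)^{2\alpha_-}\big(q_Q^{1-\alpha}P_b^{3\alpha/4}P^{\alpha/4}\big)^{1-2\alpha_-}.
\]
By H\"older's inequality, $\sum_yP_0^{3/8}P_b^{3/8}P^{1/4}\le\zeta^{3/4}\le\kappa$. By H\"older's inequality again, it suffices to find $Q$ such that
\[
F:=\sum_yq_Q^{1-\alpha}P_b^{3\alpha/4}P^{\alpha/4}\le\kappa .
\]

\paragraph{Case 1: $3\alpha L\ge\lambda$.}
Let $Q$ be the point mass at $0$, so that $q_Q=P=P_0$. With $t=3\alpha/4\le3/4$, H\"older's inequality gives
\[
F=\sum_yP_0^{1-t}P_b^t\le\zeta^{2\min\{t,1-t\}}\le e^{-\min\{3\alpha L,\,L\}}\le e^{-\lambda}=\kappa .
\]
In the remaining cases we assume $\alpha<\lambda/(3L)$. In particular, $\alpha<1/3$.

\paragraph{Case 2: $\alpha>4/13$.}
Then $L<13\lambda/12$. Let $Q$ be the average of $Q^*$ and the point mass at $0$. By Lemma~\ref{lem:add},
\[
\sum_yq_Q=\frac{3\kappa+1}4=\kappa\Big(1+\frac L4\Big),\qquad
\sum_y\sqrt{q_QP_b}=\frac{\kappa+\zeta}2\le\kappa^2\Big(1+\frac L2\Big).
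\]
Write the summand of $F$ as $q_Q^{1-7\alpha/4}(\sqrt{q_QP_b})^{3\alpha/2}P^{\alpha/4}$. H\"older's inequality and $1-7\alpha/4\le3\alpha/2$ give
\[
F\le\kappa^{1-\alpha/4}\big[\kappa(1+L/4)(1+L/2)\big]^{3\alpha/2}.
\]
The bracket is at most $\kappa e^{3L/4}\le\kappa e^{13\lambda/16}\le\kappa^{1/6}$. Hence $F\le\kappa$.

\paragraph{Case 3: $\alpha\le4/13$ and $L\le5/2$.}
Let $Q=Q^*$. We claim that
\begin{equation}\label{eq:13}
\sum_yq_*^{3/4}P_b^{1/4}\le\kappa^{13/12}.
\end{equation}
The summand of $F$ is $(q_*^{3/4}P_b^{1/4})^{3\alpha}\,q_*^{1-13\alpha/4}P^{\alpha/4}$, so \eqref{eq:13} and H\"older's inequality give $F\le\kappa$.

To prove \eqref{eq:13}, draw $y$ from the distribution $q_*/\kappa$ and let $V:=\sqrt{P_b/q_*}$. Then $V\le1/Q_b^*\le2/\kappa$, $\E V=1$ and $\E V^2=1+L$. Put $m:=\E\sqrt V$ and $u:=\kappa^{1/12}$. The claim is that $m\le u$. Since $\sqrt V$ has variance $1-m^2$,
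\[
L=\operatorname{Var}V\le\E(V-m^2)^2\le\big(\sqrt{2/\kappa}+m\big)^2(1-m^2).
\]
The right side is strictly decreasing in $m\in[1/\sqrt2,1]$, and $u\ge(2/7)^{1/12}>1/\sqrt2$. So $m>u$ would imply $u^{-12}-1<(\sqrt2u^{-6}+u)^2(1-u^2)$. Multiplying by $u^{12}/(1-u^2)$, we would get
\[
1+u^2+u^4+u^6+u^8+u^{10}<(\sqrt2+u^7)^2\le2+3u^7+u^{14}.
\]
This is impossible. Indeed, $u^4+u^{10}\ge2u^7$ and $u^6\ge u^7$. Moreover,
\[
u^2+u^8-1-u^{14}=(1-u^2)(u^8+u^{10}+u^{12}-1)\ge0,
\]
because $u^8+u^{10}+u^{12}\ge3u^{10}\ge3(2/7)^{5/6}>1$.

\paragraph{Case 4: $L>5/2$.}
Let $Q=Q^*$. Expand one factor $\sqrt{q_*}=\sum_xQ^*_x\sqrt{P_x}$ and apply H\"older's inequality for each $x$:
\[
F=\sum_xQ_x^*\sum_y\big(\sqrt{P_xq_*}\big)^{1-2\alpha}\big(\sqrt{P_xP_b}\big)^{3\alpha/2}\big(\sqrt{P_xP}\big)^{\alpha/2}
\le\kappa^{1-2\alpha}\sum_xQ^*_xe^{-3\alpha a_x},
\]
where $a_x:=\sum_{x<i\le b}\eta_i\in[0,L]$. We have $\eta_i(a_{i-1}+a_i)=a_{i-1}^2-a_i^2$, so the mean of $a_x$ under $Q^*$ is $\kappa(L+L^2)/2=L/2$. Convexity of the exponential now gives
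\[
F/\kappa\le e^{2\alpha\lambda}\,\frac{1+e^{-3\alpha L}}2 .
\]
The right side is convex in $\alpha$ and equals $1$ at $\alpha=0$. It remains to bound it at $\alpha=\lambda/(3L)$, where it equals $e^{2\lambda^2/(3L)}(1+\kappa)/2$. The function $\log^2(1+L)$ is concave for $L\ge e-1$, and its tangent at $L=4$ gives $\lambda^2\le0.644L+0.02\le0.66L$. The value is therefore at most $\frac9{14}e^{0.44}<1$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{a:lower}

Realize the opinions about the first item as $X_i=\one[U_i\le\beta_i(\theta)]$, with independent uniform variables $U_i$, and condition on all the $U_i$. Every scale then acts as a step function. Let $f_h(\theta)$ be the likelihood of the full history $h$ of reports.

In each round, number the users in the order of their thresholds. If $Q_x$ is the share of $\int\sqrt f$ at position $x$, then Lemma~\ref{lem:add} gives
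\[
\sum_y\Big(\int\sqrt{f_y}\Big)^2=\Big(\int\sqrt f\Big)^2\sum_yq_Q\ge\kappa\Big(\int\sqrt f\Big)^2 .
\]
By induction over the rounds, $\sum_h(\int\sqrt{f_h})^2\ge1/N$.

Let $m_h$ be a median of $f_h$, and put $\Delta:=\sum_h\int|t-m_h|f_h(t)\,dt$. For $u>0$ we have $\int_0^1(|t-m_h|+u)^{-1}dt\le2\log(1+1/u)$. The Cauchy--Schwarz inequality therefore gives
\[
1/N\le2(\Delta+u)\log(1+1/u).
\]
Take $u=1/(16N^2)$. Then $2u\log(1+1/u)\le2\sqrt u=1/(2N)$, and hence $2\Delta\ge1/(4N\log(5N))$.

Finally, condition also on the quality $c$ and the score of the second item. Whatever score the history $h$ receives, it contributes at least $2\min\{\int_0^cf_h,\int_c^1f_h\}$ to $1-W$. The integral of this over $c$ is $2\int|t-m_h|f_h(t)\,dt$. Summing over $h$ gives $2\Delta$, and averaging over the $U_i$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:pot}}\label{a:pot}

We need two technical lemmas. The first compares a power mean with a geometric mean.

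\begin{lemma}[Soft maximum]\label{lem:soft}
For every $\gamma\in(0,1]$ there is $\eps\in(0,1)$ with the following property. For every probability vector $\alpha\in\mathbb R^3$ there is a probability vector $\alpha'$ such that for all $r_1,r_2,r_3\ge0$,
\[
\Big(\sum_j\alpha_jr_j^\eps\Big)^{1/\eps}\le\prod_jr_j^{\alpha'_j}+\gamma\max_jr_j .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\max_jr_j=1$. Put $c:=\gamma/6$ and $t:=c^{1/c}$. Call $j$ small if $\alpha_j<c$, and let $a\le2c$ be the total weight of the small indices. Obtain $\alpha'$ by setting these weights to zero and renormalizing, and write $g:=\prod_jr_j^{\alpha_j'}$.

Raise $r_j$ to $r_j':=1$ if $j$ is small, and to $r'_j:=\max\{r_j,t\}$ otherwise. By Hoeffding's lemma, the left side is at most $e^{\eps\log^2(t)/8}\prod_j(r'_j)^{\alpha_j}$. The product is at most $1$. It is also at most $\max\{t^c,g^{1-a}\}\le g+2c$, since $g^{1-a}\le g+a$. It suffices to take $\eps$ with $e^{\eps\log^2(t)/8}\le1+\gamma/2$.
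\end{proof}

The second lemma shows that thresholds can be rounded to a grid at no cost, for every report vector at once.

\begin{lemma}[Rounding]\label{lem:round}
Let $g_1,\dots,g_M\ge0$ and let $Q$ be a distribution on positions. There are random positions $x_1\le\dots\le x_M$ in the support of $Q$ such that for every $y$,
\[
\E\sum_{I\ne J}g_Ig_J\sqrt{P_{x_I}(y)P_{x_J}(y)}\le q_Q(y)\sum_{I\ne J}g_Ig_J .
\]
\end{lemma}

\begin{proof}
Write $\langle g,h\rangle:=\sum_{I\ne J}g_Ih_J$. If $\langle g,g\rangle=0$, both sides vanish for any positions. Otherwise, cut $[0,1]$ into consecutive intervals of lengths $\omega_J:=g_J\sum_{I\ne J}g_I/\langle g,g\rangle$. Draw a uniform point from each interval independently, and let $x_J$ be the $Q$-quantile of the $J$-th point. These positions are ordered.

Fix $y$ and put $h_J:=g_J\,\E\sqrt{P_{x_J}(y)}$. By independence, the left side is $\langle h,h\rangle$. The laws of the $x_J$, mixed with weights $\omega_J$, give $Q$. Hence $\langle g,h\rangle=\langle g,g\rangle\sqrt{q_Q(y)}$.

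The form $\langle\cdot,\cdot\rangle$ is nonpositive on vectors whose entries sum to zero. So the quadratic $t\mapsto\langle h-tg,h-tg\rangle$ has a real root. This gives the reverse Cauchy--Schwarz inequality $\langle h,h\rangle\langle g,g\rangle\le\langle g,h\rangle^2$, which is the claim.
\end{proof}

\paragraph{Step 1: the potential.}
Take $\eps$ from Lemma~\ref{lem:soft}. For nonnegative numbers, write $\|(a_1,\dots,a_n)\|:=(\sum_ia_i^\eps)^{1/\eps}$. This function is nondecreasing, concave and homogeneous. Distinguishing whether $e/a$ is small, we find $A_0=A_0(\eps,\gamma)$ such that
\begin{equation}\label{eq:absorb}
\|(a,e)\|\le(1+\gamma)a+A_0e\qquad\text{for all }a,e\ge0 .
\end{equation}
Choose $\sigma\in(0,\frac12)$, then $K\ge1$, then $H\ge1$, and then an integer $M\ge2$, such that
\begin{gather}
9A_04^{1/\eps}\sigma^{1/4}\le\gamma,\qquad 1+2\Big(\frac4{K\sigma}\Big)^\eps\le(1+\gamma)^\eps,\label{eq:c1}\\
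\frac1{H\sigma}+\Big(\frac2{H\sigma}\Big)^2\le\sigma,\qquad
K\Big(\frac2{H\sigma}\Big)^{3/2}<\frac{5^{-1/\eps}}H,\qquad
M^{1-p}<\frac{5^{-1/\eps}}H.\label{eq:c2}
\end{gather}

Consider the tree of half-open intervals with root $[0,1)$, in which every node has $M$ children of equal length. For a node $v$ of length $|v|$, put $s_v:=(|v|/M)^p$. Let $\mathcal P(v)$ consist of $v$ and its ancestors, with the root left out.

Given $f$, put $\mu:=\int f$, and $g_J:=(\int_Jf)^{1/2}$ for each node $J$. Let $G_J^-$ and $G_J^+$ be the sums of $g_I$ over the siblings $I$ of $J$ to its left and to its right. Put $G_J:=G_J^-+G_J^+$. Define three main terms and two auxiliary terms:
\begin{gather*}
T_v:=s_v\sum_{I\ne J\text{ children of }v}g_Ig_J,\qquad
C_v^\pm:=K\mu^{1/4}\Big(\sum_{J\in\mathcal P(v)}|J|^{4p/3}(G_J^\pm)^2\Big)^{3/4},\\
D_v:=K\sum_{J\in\mathcal P(v)}|J|^pG_J^2,\qquad R_v:=\frac{s_v\mu}H .
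\end{gather*}
Let $\Psi_v(f):=\|(T_v,C_v^-,C_v^+,D_v,R_v)\|$.

Put $\Gamma_v:=\sum_{J\in\mathcal P(v)}G_J^2$, which is at least the mass of $f$ outside $v$. Call $v$ \emph{safe} if $\Gamma_v\le\sigma\mu$. The root is safe. If $\mu>0$, a safe node holds more than half of the mass, so there are finitely many safe nodes. We define
\[
\Psi(f):=\min_{v\text{ safe}}\Psi_v(f),\qquad\Psi(0):=0 .
\]
All terms are homogeneous of degree one in $f$. We therefore take $\mu=1$ in the proofs below.

\paragraph{Step 2: moving in the tree.}
We first show that unsafe nodes offer almost no advantage:
\begin{equation}\label{eq:up}
\Psi(f)\le(1+\gamma)\Psi_v(f)\qquad\text{for every node }v .
\end{equation}
Let $v$ be unsafe. Let $J$ be the first unsafe node on the path from the root to $v$, and let $u$ be its parent, which is safe. Then $C_u^\pm\le C_v^\pm$ and $D_u\le D_v$. Also $\Gamma_J>\sigma$ and $D_v\ge K|J|^p\Gamma_J$. Since $(g_J+G_J)^2\le2(1+\Gamma_J)$, we get
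\[
\max\{T_u,R_u\}\le2|J|^p(1+\Gamma_J)\le\frac{4|J|^p\Gamma_J}\sigma\le\frac{4D_v}{K\sigma}.
\]
By \eqref{eq:c1}, $\Psi_u\le(1+\gamma)\Psi_v$. This proves \eqref{eq:up}.

Next, let $v$ be a safe node that attains $\Psi(f)$. We show that its auxiliary terms are small:
\begin{equation}\label{eq:aux}
D_v\le3\sigma^{1/4}\Psi(f),\qquad R_v\le\sigma\Psi(f).
\end{equation}
For the first bound, H\"older's inequality and $G_J^2\le2(G_J^-)^2+2(G_J^+)^2$ give
\[
D_v\le K\Gamma_v^{1/4}\Big(\sum_{J\in\mathcal P(v)}|J|^{4p/3}G_J^2\Big)^{3/4}\le4^{3/4}\sigma^{1/4}\max\{C_v^-,C_v^+\}.
\]
Suppose the second bound fails. Then $T_v$ and $D_v$ are less than $s_v/(H\sigma)$. Since $D_v\ge s_v\Gamma_v$, we have $\Gamma_v<1/(H\sigma)$. Let $J$ be a child of $v$ with the largest $g_J$. Put $G:=g_J+G_J$, so that $G\ge g_v\ge\frac12$. Summing over the children $I$ of $v$, we have
\[
T_v/s_v=G^2-\sum_Ig_I^2\ge G^2-g_JG=G\,G_J ,
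\]
and so $G_J\le2/(H\sigma)\le1$. By \eqref{eq:c2}, $\Gamma_J=\Gamma_v+G_J^2\le\sigma$, so $J$ is safe. Passing from $v$ to $J$ raises each of $C^-$, $C^+$ and $D$ by at most $Ks_vG_J^{3/2}$. Moreover, $T_J$ and $R_J$ are at most $Ms_J=s_vM^{1-p}$. By \eqref{eq:c2}, each of these five quantities is less than $5^{-1/\eps}R_v$. Subadditivity of $t\mapsto t^\eps$ gives
\[
\Psi_J^\eps<(C_v^-)^\eps+(C_v^+)^\eps+D_v^\eps+R_v^\eps\le\Psi_v^\eps .
\]
This contradicts the choice of $v$ and proves \eqref{eq:aux}.

\paragraph{Step 3: ordinary rounds.}
We prove (ii). Let $v$ be a safe node that attains $\Psi(f)$. Let $\alpha$ be the probability vector proportional to $(T_v^\eps,(C_v^-)^\eps,(C_v^+)^\eps)$, or any probability vector if all three terms vanish. Take $\alpha'$ from Lemma~\ref{lem:soft}, and take $Q$ from Lemma~\ref{lem:key} applied to $\alpha'$. Apply Lemma~\ref{lem:round} to the children of $v$, listed from left to right.

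Put the threshold $\tau_i$ at the left end of the first child $J$ with $x_J\ge i$, or at the right end of $v$ if there is none. Then the child $J$ has position $x_J$. Everything to the left of $v$ has position $0$, and everything to its right has position $b$.

Write $\E$ for the expectation over the rounding, and let $\bar P(y):=\E\int f_y$. This is a probability distribution. Since $v$ is safe,
\[
\bar P\le P+\sigma(P_0+P_b)
\]
for some mixture $P$ of $\{P_x:Q_x>0\}$. For each $J\in\mathcal P(v)$, the round multiplies $G_J^-$ by $\sqrt{P_0}$ and $G_J^+$ by $\sqrt{P_b}$. Jensen's inequality and Lemma~\ref{lem:round} therefore give
\[
\E\Psi_v(f_y)\le\big\|\big(T_vq_Q,\ C_v^-P_0^{3/4}\bar P^{1/4},\ C_v^+P_b^{3/4}\bar P^{1/4},\ D_v(P_0+P_b),\ R_v\bar P\big)\big\| .
\]
Now use $\bar P^{1/4}\le P^{1/4}+\sigma^{1/4}(P_0+P_b)^{1/4}$, the subadditivity of $t\mapsto t^\eps$, and \eqref{eq:aux}. The right side is at most $\|(a_y,e_y)\|$, where
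\begin{align*}
a_y&:=\big\|\big(T_vq_Q,\ C_v^-P_0^{3/4}P^{1/4},\ C_v^+P_b^{3/4}P^{1/4}\big)\big\|,\\
e_y&:=4^{1/\eps}\cdot3\sigma^{1/4}\,\Psi(f)\,(P_0+P_b+\bar P).
\end{align*}
Each of $q_Q$, $P_0^{3/4}P^{1/4}$ and $P_b^{3/4}P^{1/4}$ sums to at most $1$ over $y$, and $\|(T_v,C_v^-,C_v^+)\|\le\Psi(f)$. So Lemmas~\ref{lem:soft} and~\ref{lem:key} give $\sum_ya_y\le(\kappa+3\gamma)\Psi(f)$. By \eqref{eq:c1}, $A_0\sum_ye_y\le\gamma\Psi(f)$. Applying \eqref{eq:up} to each $f_y$, and then \eqref{eq:absorb}, we obtain
\[
\E\sum_y\Psi(f_y)\le(1+\gamma)\big[(1+\gamma)(\kappa+3\gamma)+\gamma\big]\Psi(f)\le(\kappa+20\gamma)\Psi(f).
\]
Some outcome of the rounding is at least as good as the average. This proves (ii).

\paragraph{Step 4: comparison with the error, and very large rounds.}
For $t\ne m$, let $d(t,m)$ be the length of the smallest node that contains both points, and let $d(m,m)=0$. This is an ultrametric with $|t-m|\le d(t,m)\le1$. Define
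\[
\Phi(f):=\mu^{1/4}\inf_m\Big(\int d(t,m)^{4p/3}f(t)\,dt\Big)^{3/4}.
\]
We claim that for some $A=A(p,\gamma)$,
\begin{equation}\label{eq:comp}
\Phi/A\le\Psi\le A\Phi .
\end{equation}
Let $m\in v$ and $J\in\mathcal P(v)$. On the siblings of $J$ we have $d(\cdot,m)=M|J|$, and their total mass lies between $G_J^2/M$ and $G_J^2$. If $v$ attains $\Psi(f)$, this gives
\[
\Phi\le M^p(HR_v+2C_v^-+2C_v^+)\le M^p(H+4)\Psi .
\]
Conversely, fix any $m$ and put $\phi:=(\int d(t,m)^{4p/3}f)^{3/4}\in(0,1]$. Take a node $v\ni m$ with $|v|^p\le\phi$. Then $T_v,R_v\le\phi$ and $C_v^\pm\le KM^{3/4}\phi$. Also $D_v\le KM\int d(t,m)^pf\le KM\phi$. By \eqref{eq:up}, $\Psi\le2\cdot5^{1/\eps}KM\phi$. This proves \eqref{eq:comp}. Part (i) follows, because $\Phi(1)\le1$ and H\"older's inequality gives $\min_m\int|t-m|^pf\le\Phi(f)$.

We now prove (iii). Choose $m$ with $\phi\le2\Phi(f)$. Draw $\theta$ from the density $f$ and put $Z:=d(\theta,m)^p$. The $L^{4/3}$ norm of $Z$ is $\|Z\|_{4/3}=\phi$. Let $\mathcal V$ be the set of nodes $u\ni m$ with
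\[
\phi M^{-p}<|u|^p\le\phi L^{3p}.
\]
For large $L$, this set is nonempty and has $O(\log L)$ members. Its smallest member satisfies $|u|^p\le\phi$. Call its largest member $u^*$. If $\theta\notin u^*$ then $Z>\phi L^{3p}$, so $\Prob[\theta\notin u^*]\le L^{-4p}$.

Every user has worth at most $1$, so we can form $\lfloor L/(7\log L+1)\rfloor$ disjoint groups, each of worth at least $7\log L$. Cut every $u\in\mathcal V$ into its $M^n$ descendants $n$ levels down. Assign one group to each endpoint of these descendants, and let all its users have that endpoint as their threshold. Taking $n$ as large as the number of groups allows, we have
\[
M^{-n}\le c\,\frac{\log^2L}L
\]
for large $L$, where $c$ depends only on $M$. The remaining users receive arbitrary thresholds.

Each group decides by maximum likelihood on which side of its endpoint $\theta$ lies. For every $\theta$, it errs with probability at most the product of its coefficients $z_i$, which is at most $L^{-14}$. Hence, for every $\theta$, the probability that some group errs is at most $L^{-13}\le L^{-6p}$.

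Let $\mathcal Y$ be the set of report vectors $y$ for which the decisions are consistent and place $\theta$ inside $u^*$. For $y\in\mathcal Y$, they identify a cell between two consecutive endpoints, and we let $\hat m(y)$ be the left end of this cell. For $y\notin\mathcal Y$, let $\hat m(y):=m$. For any set $\mathcal S$ of report vectors, H\"older's inequality gives
\[
\sum_{y\in\mathcal S}\Phi(f_y)\le\Prob[\mathcal S]^{1/4}\,\big\|d(\theta,\hat m)^p\,\one_{\mathcal S}\big\|_{4/3}.
\]
The complement of $\mathcal Y$ has probability at most $2L^{-4p}$, so it contributes at most $2\phi L^{-p}$. On $\mathcal Y$ there are two cases.
\begin{itemize}
\item Suppose no group errs. The smallest $u\in\mathcal V$ that contains $\theta$ has $|u|^p\le\max\{Z,\phi\}$. The points $\theta$ and $\hat m$ lie in the same one of its $M^n$ descendants, so $d(\theta,\hat m)^p\le M^{-np}(Z+\phi)$. This part has norm at most $2\phi M^{-np}$.
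\item Suppose some group errs. Since $m,\hat m\in u^*$, we have $d(\theta,\hat m)^p\le Z+\phi L^{3p}$. This part has norm at most $(L^{-6p})^{3/4}\cdot2\phi L^{3p}\le2\phi L^{-p}$.
\end{itemize}
Adding up and using \eqref{eq:comp}, we obtain
\[
\sum_y\Psi(f_y)\le4A^2\Big[\Big(\frac{c\log^2L}L\Big)^p+2L^{-p}\Big]\Psi(f).
\]
Since $p>1$, the coefficient is at most $1/(1+L)$ for all $L$ beyond some $L^\dagger(p,\gamma)$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{a:upper}

Fix $\delta\in(0,\frac16)$, and put $p:=1+\delta$ and $\Lambda:=\log N$. We construct a design with error at most $C_\delta N^{-(1-6\delta)}$, which suffices. The platform may always ignore a round, or treat consecutive rounds as one.

\paragraph{Step 1: merging light rounds.}
Call a round light if its worth is less than $\delta$. Cut each maximal run of light rounds greedily into blocks of worth in $[\delta,2\delta)$, followed by at most one block of worth less than $\delta$. Treat each block as one round, and ignore the blocks of worth less than $\delta^2$.

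At most $\Lambda/\log(1+\delta)\le2\Lambda/\delta$ rounds are not light. So at most $1+2\Lambda/\delta$ blocks are ignored, and their total worth is at most $1+2\delta\Lambda$. A block of worth $L\le2\delta$, made of rounds of worths $L_j$, satisfies
\[
\log(1+L)\ge(1-\delta)L\ge(1-\delta)\sum_j\log(1+L_j).
\]
Hence all rounds of the new schedule have worth at least $\delta^2$, and their values of $\log(1+L)$ sum to some $\Lambda'\ge(1-3\delta)\Lambda-1$.

\paragraph{Step 2: choosing the potential.}
Put $\ell_0:=1$. Given $\ell_i$, let
\[
\gamma_i:=\frac{\delta^3}{40(1+\ell_i)},\qquad\ell_{i+1}:=\max\{\ell_i,\ L^\dagger(p,\gamma_i)\}.
\]
The ranges $(\ell_i,\ell_{i+1}]$ are disjoint. So for some $0\le i<\lceil1/\delta\rceil$, the rounds whose worth lies in $(\ell_i,\ell_{i+1}]$ contribute at most $\delta\Lambda'$ to $\Lambda'$. Ignore these rounds as well, and take $\Psi$ and $A$ from Proposition~\ref{prop:pot} with $\gamma=\gamma_i$. There are only $\lceil1/\delta\rceil$ possible values of $i$, so $A$ is bounded in terms of $\delta$ alone.

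\paragraph{Step 3: running the design.}
In a round of worth $L>\ell_{i+1}$, use the thresholds of Proposition~\ref{prop:pot}(iii). In a round of worth $L\in[\delta^2,\ell_i]$, use those of Proposition~\ref{prop:pot}(ii). In the second case $\log(1+L)\ge\delta^2/2$, so
\[
\kappa+20\gamma_i\le\kappa(1+\delta^3/2)\le\kappa^{1-\delta}.
\]
Thus every round that we use multiplies $\sum_h\Psi(f_h)$, the sum over histories $h$ of these rounds, by at most $\kappa^{1-\delta}$. At the end, give the history $h$ the score $S$ that minimizes $\int|t-S|^pf_h(t)\,dt$. By Proposition~\ref{prop:pot}(i),
\[
\E|\theta-S|^p\le A\sum_h\Psi(f_h)\le A^2e^{-(1-\delta)^2\Lambda'}.
\]
Since $(1-\delta)^2(1-3\delta)/(1+\delta)\ge1-6\delta$, Jensen's inequality gives $\E|\theta-S|\le eA^2N^{-(1-6\delta)}$.

\paragraph{Step 4: from scores to rankings.}
If two items are tied or misranked, then $|\theta-\theta'|\le|\theta-S|+|\theta'-S'|$. In that case $|\theta-\theta'|\le2|\theta-S|$ or $|\theta-\theta'|\le2|\theta'-S'|$. The items are independent and their qualities are uniform, so each of these two events has probability at most $4\E|\theta-S|$. Therefore
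\[
1-W\le16\,\E|\theta-S|\le16eA^2N^{-(1-6\delta)} ,
\]
which completes the proof. \qed

\end{document}
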